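# Piecewise Linearization of a Sum of Euclidean Norms of $\mathbb R^2$: Number of Pieces and of Binary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Regular polygons linearize one Euclidean norm of $\mathbb R^2$ with the fewest pieces. We ask how many pieces are needed for the sum of the norms of $n$ independent planar vectors. For all $n\ge2$ and all relative errors $0<\epsilon\le1$, we prove that the minimum lies between $c\,n^{3/2}e^{nR}$ and $C\,n^{3/2}(\log n)\,e^{nR}$, where $c,C>0$ are absolute constants and $R=R(\epsilon)$ is given by a Bessel function. For the nonconvex constraint bounding the sum from below on a product of disks, this determines the minimum number of binary variables up to an additive $\log_2\log n+O(1)$. A probabilistic construction attains the upper bound with a mixed-integer linear formulation of polynomial size. For large $n$, it saves more than one binary variable per norm over term-by-term linearization. For two norms and $\epsilon\to0$, an explicit scheme multiplies the number of pieces by $\sqrt3/2$, which is optimal among orbits of finite groups of coordinatewise rotations.

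## 1 Introduction

We consider nonconvex optimization problems containing a sum of planar Euclidean norms,
$$F(x)=\|x_1\|_2+\dots+\|x_n\|_2,\qquad x_j\in\mathbb R^2 .$$
The constraint $F(x)\le t$ is convex and has small linear approximations [Ben-Tal and Nemirovski, 2001]. The opposite constraint $F(x)\ge t$ appears when a total distance is maximized. Its approximation by a mixed-integer linear program (MILP) requires a choice among linear pieces.

Camino et al. [2019] linearize one norm by scalar products with equally spaced unit vectors. Duguet et al. [2022] prove that this is optimal: a relative error $\epsilon\le1$ requires exactly
$$p(\epsilon)=\left\lceil \pi\Big/\arccos\frac1{1+\epsilon}\right\rceil\sim\frac{\pi}{\sqrt{2\epsilon}}$$
pieces. This is one of the few multivariate functions for which the minimum is known [Duguet et al., 2026]. Duguet et al. [2022] also point out that the linearization of a constraint does not apply directly to a sum of norms. One can treat each term separately, which gives $p(\epsilon)^n$ pieces. Logarithmic formulations [Vielma and Nemhauser, 2011, Dong and Luo, 2018] then use about $n\log_2p(\epsilon)$ binary variables. Our question is whether the optimality of regular polygons survives addition and, if not, what the optimum is.

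Geometrically, the task is to approximate a product of $n$ disks by a polytope with few vertices. General bounds for convex bodies [Barvinok, 2014, Naszódi et al., 2020] give at best $e^{O(n)}\epsilon^{-(2n-1)/2}$ vertices, which for small $\epsilon$ is worse than $p(\epsilon)^n$. The exponent $R$ below is a rate-distortion function in the sense of Shannon [1959], that of the circle; see Harremoës [2009]. It is also known that large deviations and halfspace depth govern what a random polytope contains [Dyer et al., 1992, Hayakawa et al., 2023]. The closest model for our bounds is the covering of $\mathbb R^n$ by equal balls, whose optimal density lies between $cn$ [Coxeter et al., 1959] and $Cn\log n$ [Rogers, 1957]. Our problem differs in two ways. One set of directions must serve all proportions between the $\|x_j\|_2$ at once. Moreover, for fixed $\epsilon$ and large $n$, the region served by a piece is not a Euclidean ball.

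This article makes three contributions. First, we determine the minimum number of pieces up to a factor $O(\log n)$, uniformly in $0<\epsilon\le1$. Second, we solve the case $n=2$ asymptotically among group orbits, the natural analogues of regular polygons. Third, we show that a nearly minimal number of binary variables is compatible with polynomial size. These results are proved in Sections 2, 3 and 4 respectively, and Section 5 concludes.

## 2 Linearization of a Sum of Norms

This section states the main theorem, estimates the region served by one piece, and then proves the upper and lower bounds. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Problem Description

Identify $\mathbb R^2$ with $\mathbb C$ and write $v\cdot x$ for the real scalar product of $\mathbb C^n$. Let $\mathcal D$ be the closed unit disk. Let $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, with uniform probability measure $\sigma$, and set $e(\theta)=(e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_n})$. Throughout,
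$$0<\epsilon\le1,\qquad r=\frac1{1+\epsilon},\qquad\delta=1-r .$$

**Definition 2.1.** A finite set $V\subset\mathcal D^n$ is an *$\epsilon$-linearization* if $f(x)=\max_{v\in V}v\cdot x$ satisfies $f\ge rF$ on $\mathbb C^n$. The minimum of $|V|$ is denoted $N_n(\epsilon)$.

Thus $f\le F\le(1+\epsilon)f$, and $N_1(\epsilon)=p(\epsilon)$. Section 3.1 shows that nonconvex or discontinuous approximations cannot use fewer pieces.

Let $I_0(\kappa)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\kappa\cos\theta}d\theta$ and define
$$R=R(\epsilon)=\max_{\kappa>0}\ \bigl(\kappa r-\log I_0(\kappa)\bigr).$$
From now on $\kappa$ denotes the maximizer. It solves $I_0'(\kappa)/I_0(\kappa)=r$, and $\kappa\ge1$ because $I_0'/I_0\le\kappa/2$.

**Theorem 2.2.** *For all $n\ge2$ and $0<\epsilon\le1$,*
$$c\,n^{3/2}e^{nR}\ \le\ N_n(\epsilon)\ \le\ C\,n^{3/2}(\log n)\,e^{nR}.$$

In a long sum, each norm therefore costs a factor $e^R$ instead of $p(\epsilon)$. The expansion of $I_0$ at infinity gives $e^R\sim\sqrt{\pi/(e\epsilon)}$ as $\epsilon\to0$, so $p(\epsilon)/e^R\to\sqrt{\pi e/2}\approx2.07$. Table 1 gives the values at the errors tested by Duguet et al. [2022].

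| $p$ | 4 | 8 | 12 | 16 | 20 |
|---|---|---|---|---|---|
| $e^{R}$ | 1.8 | 3.8 | 5.8 | 7.7 | 9.7 |

Table 1: Rounded cost per norm at the error $\epsilon=1/\cos(\pi/p)-1$.

**Lemma 2.3.** *For every $0<\epsilon\le1$, $e^R<p(\epsilon)/2.01$.*

*Proof.* Let $\alpha=\arccos r\le\pi/3$. Give $\theta$ the symmetric triangular density on $[-\sqrt6\alpha,\sqrt6\alpha]\subset[-\pi,\pi]$. Its variance is $\alpha^2$ and its entropy is $\log(\sqrt{6e}\,\alpha)$. Since $t\mapsto\cos\sqrt t$ is convex on $[0,\pi^2]$, we have $\mathbb E\cos\theta\ge r$. By Gibbs' inequality, $\kappa\,\mathbb E\cos\theta-\log I_0(\kappa)$ is at most the relative entropy of $\theta$ with respect to the uniform law. Hence $e^R\le2\pi/(\sqrt{6e}\,\alpha)$, and $\sqrt{6e}/2>2.01$. □

### 2.2 The Region Served by One Piece

For weights $w\in\mathbb R_+^n$, define
$$B_w=\Bigl\{\theta\in\mathbb T^n:\sum_jw_j\cos\theta_j\ge r\sum_jw_j\Bigr\},\qquad B=B_{(1,\dots,1)} .$$
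If $x_j=w_je^{\mathrm i\theta_j}$, then $e(\omega)\cdot x\ge rF(x)$ exactly when $\theta-\omega\in B_w$. Put $W(\theta)=\kappa\bigl(\sum_j\cos\theta_j-nr\bigr)$, so that $B=\{W\ge0\}$.

The first two estimates below follow the method of Bahadur and Rao [1960]. The third will let us treat all weights together.

**Lemma 2.4.** *There is an absolute constant $\gamma>0$ such that, for $n\ge2$:*

1. $\sigma(B)\ge c\,n^{-1/2}e^{-nR}$;
2. $\int(2+W)_+^2\,d\sigma\le C\,n^{-1/2}e^{-nR}$;
3. $\sigma(B\cap B_w)\ge\gamma\,\sigma(B)$ *for all* $w\in\mathbb R^n_+$.

*Proof.* We use that a centered random variable $Z\not\equiv0$ satisfies
$$\Pr(Z\le0)\ \ge\ \frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ \ge\ \frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4},\tag{1}$$
by the Cauchy–Schwarz and Hölder inequalities.

Let $P_\kappa$ be the law under which the $\theta_j$ are independent with density proportional to $e^{\kappa\cos\theta}$. Put $T_j=\kappa(1-\cos\theta_j)$. Then
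$$W=-\sum_j(T_j-\mathbb E_\kappa T_j),\qquad d\sigma=e^{-nR}e^{-W}dP_\kappa .\tag{2}$$
The law of $T_1$ has no atoms and depends continuously on $\kappa\ge1$. By Laplace's method, as $\kappa\to\infty$ it converges with all its moments to the law of half a squared standard Gaussian. By compactness,
$$\kappa\delta=\mathbb E_\kappa T_1\le C,\qquad\operatorname{Var}_\kappa T_1\ge c,\qquad\mathbb E_\kappa T_1^4\le C,\tag{3}$$
and $P_\kappa(|T_1-T_2|\le\eta)\to0$ as $\eta\to0$, uniformly in $\kappa$.

By (3) and the Berry–Esseen theorem, $W$ lies in any given unit interval with probability at most $C/\sqrt n$. Summing over unit intervals in (2) proves point 2. The same theorem gives $P_\kappa(0\le W\le C)\ge c/\sqrt n$ for $n$ above an absolute constant. For the remaining $n$, this follows from (1) applied to $-W$ and Chebyshev's inequality, after enlarging $C$. Point 1 now follows from (2).

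For point 3, let $\theta$ be uniform on $B$. The density of $(\theta_1,\theta_2)$ with respect to its law under $P_\kappa$ is
$$\frac{\mathbb E_\kappa[e^{-W}\mathbf 1_{W\ge0}\mid\theta_1,\theta_2]}{\mathbb E_\kappa[e^{-W}\mathbf 1_{W\ge0}]}\le C .$$
Here the numerator is bounded by the unit-interval estimate for the other $n-2$ coordinates, or by $1$ if $n=2$. It follows that $\mathbb E(T_1-T_2)^4\le C$ and $\mathbb E(T_1-T_2)^2\ge c$.

We may assume that $w$ is not constant. Subtract its mean from each coordinate and normalize, obtaining $a$ with $\sum a_j=0$ and $\sum a_j^2=1$. Let $Z=\sum a_jT_j$. If $Z\le0$, then $\sum a_j\cos\theta_j\ge0$, so $\theta\in B_w$. By exchangeability, $\mathbb EZ=0$ and $\mathbb EZ^2=\frac12\mathbb E(T_1-T_2)^2\ge c$.

For a maximum matching $M$ of $\{1,\dots,n\}$, put $Z_M=\sum_{\{j,k\}\in M}(a_j-a_k)(T_j-T_k)$. The average of $Z_M$ over $M$ is $Z$ for odd $n$ and $\frac n{n-1}Z$ for even $n$. By exchangeability, giving the terms of $Z_M$ independent random signs does not change its law. Therefore
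$$\mathbb EZ_M^4\le3\Bigl(\sum_{\{j,k\}\in M}(a_j-a_k)^2\Bigr)^2\mathbb E(T_1-T_2)^4\le C .$$
Jensen's inequality gives $\mathbb EZ^4\le C$, and (1) concludes the proof. □

### 2.3 Construction of the Linearization

We combine random subset sums [Erdős and Rényi, 1965] with random translates [Rogers, 1957]. The subset-sum structure will keep the MILP of Section 4 small.

**Proposition 2.5.** *For $n\ge2$ there are $g_1,\dots,g_m,u_1,\dots,u_L\in\mathbb T^n$ such that*
$$V=\Bigl\{e\Bigl(u_l+\sum_{k=1}^mz_kg_k\Bigr):1\le l\le L,\ z\in\{0,1\}^m\Bigr\}$$
*is an $\epsilon$-linearization, $2^m\le C\sqrt n\,e^{nR}$, and $L\le Cn\log n$ is a power of two.*

*Proof.* In this proof, $B$ and $B_w$ are defined with $r'=1-\delta'$ in place of $r$, where $\delta'=(1-1/n)\delta$. As a function of $r$, the exponent $R$ is convex with derivative $\kappa$. By (3), this change increases it by at most $C/n$. Hence $\sigma(B)\ge c\,n^{-1/2}e^{-nR}$ still holds.

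*A coarse grid.* Let $q$ be the largest power of two with $q\sqrt{n\delta}\le1$, or $q=1$ if $n\delta>1$. In both cases $1/q\le2\sqrt{n\delta}$. Let $\Gamma\subset\mathbb T^n$ be the subgroup of points whose coordinates are multiples of $2\pi/q$. Points of $B$ satisfy $|\theta_j|\le\pi\sqrt{n\delta/2}$, so the translates of $B$ by $\Gamma$ are disjoint. There is thus an integer $b\ge0$ with
$$\mu:=2^bq^n\sigma(B)\in(1/2,1].$$

*Covering a fixed fraction for every weight.* Draw $g_1,\dots,g_b$ independently and uniformly. Let $\Omega$ be the family of the $2^bq^n$ points $h+\sum z_kg_k$, with $h\in\Gamma$ and $z\in\{0,1\}^b$. Two members with different $z$ have a uniformly distributed difference. Two distinct members with the same $z$ give disjoint translates of $B$. Taking expectations, we can fix the $g_k$ so that
$$\sum_{\omega,\omega'\in\Omega}\sigma\bigl((B+\omega)\cap(B+\omega')\bigr)\le\mu+\mu^2 .$$
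This inequality also holds with $B$ replaced by any measurable subset, in particular by $A_w=B\cap B_w$. Apply the Cauchy–Schwarz inequality to $\sum_\omega\mathbf 1_{A_w+\omega}$. With Lemma 2.4, we get, for all $w$ simultaneously,
$$\sigma(A_w+\Omega)\ge\frac{(\gamma\mu)^2}{\mu+\mu^2}\ge\frac{\gamma^2}3 .\tag{4}$$

*Covering a finite set of tests.* A test is a pair $(\hat\theta,\hat w)$. The point $\hat\theta\in[0,2\pi/q)^n$ has coordinates that are multiples of $\eta=\sqrt\delta/(4n)$, and $\hat w\in[0,1]^n$ has coordinates that are multiples of $1/(4n^2)$. There are at most $(1+16\pi n^{3/2})^n(1+4n^2)^n$ tests.

Draw $u_1,\dots,u_L$ independently and uniformly. By (4), the probability that $\hat\theta$ belongs to none of the sets $A_{\hat w}+\Omega+u_l$ is at most $e^{-L\gamma^2/3}$. For a power of two $L\le Cn\log n$, we can therefore fix the $u_l$ so that this happens for no test. Let $V=\{e(\omega):\omega\in\bigcup_l(\Omega+u_l)\}$.

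*Covering everything.* Let $x_j=w_je^{\mathrm i\theta_j}$ with $w\ge0$ and $\sum w_j=1$. Then $e(\omega)\cdot x=1-d(\theta,\omega)^2$, where
$$d(\theta,\omega)=\Bigl(\tfrac12\sum_jw_j|e^{\mathrm i\theta_j}-e^{\mathrm i\omega_j}|^2\Bigr)^{1/2}$$
satisfies the triangle inequality. Since $\Omega$ is invariant under $\Gamma$, we may assume $\theta\in[0,2\pi/q)^n$. Round $\theta$ down and $w$ up to a test. Then $d(\theta,\hat\theta)\le\eta$, and some $e(\omega)\in V$ satisfies
$$d(\hat\theta,\omega)^2\le\delta'\sum_j\hat w_j\le\delta\Bigl(1-\frac1n\Bigr)\Bigl(1+\frac1{4n}\Bigr)\le(\sqrt\delta-\eta)^2 .$$
Hence $e(\omega)\cdot x\ge r$, and $V$ is an $\epsilon$-linearization.

Finally, $\Gamma$ is itself the set of subset sums of $n\log_2q$ points, by binary expansion of each coordinate. Appending these points to the $g_k$ gives the stated form, with $2^m=2^bq^n\le1/\sigma(B)$. □

This proves the upper bound in Theorem 2.2.

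### 2.4 Near Minimality of the Number of Pieces

Comparing measures only gives $N_n(\epsilon)\ge c\sqrt n\,e^{nR}$. The missing factor $n$ comes from unavoidable overlaps. For Euclidean balls, Coxeter et al. [1959] obtain it from a decomposition into Delaunay simplices. We replace the barycentric coordinates in these simplices by smooth weights, and show by integration by parts that the weights are spread over order $n$ pieces.

*Proof of the lower bound in Theorem 2.2.* Let $V$ be an $\epsilon$-linearization and $N=|V|\ge2$. For $v\in V$, set $S_v(\theta)=v\cdot e(\theta)$. Then $\max_vS_v\ge nr$ everywhere. The Hessian of $S_v$ is $-H_v$, where $H_v$ is diagonal with entries in $[-1,1]$ and
$$\operatorname{tr}H_v=S_v .$$
Let $\beta=6\kappa\log N$ and define the following functions on $\mathbb T^n$:
$$\lambda_v=\frac{e^{\beta S_v}}{\sum_ue^{\beta S_u}},\quad\bar S=\sum_v\lambda_vS_v,\quad H=\sum_v\lambda_vH_v,\quad\xi=\sum_v\lambda_v\nabla S_v,\quad\rho=\sum_v\lambda_v^2 .$$
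With $h_v=\nabla S_v-\xi$, we have $\nabla\lambda_v=\beta\lambda_vh_v$. The entropy of $\lambda$ is at most $\log N$, so
$$\bar S\ge\max_vS_v-\frac{\log N}\beta\ge nr-\frac1{6\kappa}\ge\frac n3 .\tag{5}$$

*Step 1: a change of variables.* Let $s=1/200$ and $\Phi(\theta)=\theta+s\xi(\theta)$. The Jacobian matrix of $\Phi$ is
$$J=I+G-sH\succeq G+(1-s)I,\qquad G=s\beta\sum_v\lambda_vh_vh_v^T .$$
Thus $\Phi$ is a local diffeomorphism of $\mathbb T^n$ homotopic to the identity, hence a diffeomorphism. The same holds for $\theta\mapsto\theta+\frac s2\xi(\theta)$, whose Jacobian matrix is $(I+J)/2$. Below, $\mathbb E$ and $\Pr$ refer to the probability measure $\det J\,d\sigma$, under which $\Phi(\theta)$ is uniform.

Put $Q=J^{-1}$ and $K=\operatorname{tr}(QG)$. We have
$$I-Q=Q^{1/2}GQ^{1/2}-sQ^{1/2}HQ^{1/2}.$$
The first term has eigenvalues in $[0,1]$ and trace $K$. The second has operator norm at most $2s$. The trace norm and the Frobenius norm therefore satisfy
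$$\|I-Q\|_{\rm tr}\le K+2sn,\qquad\|I-Q\|_{\rm Fr}^2\le2K+8s^2n .\tag{6}$$

*Step 2: $K$ is usually of order $n$.* By Step 1,
$$\mathbb E\det\frac{I+Q}2=\int\det\frac{I+J}2\,d\sigma=1 .$$
By (6), $\operatorname{tr}(Q-I)=-K+s\operatorname{tr}(QH)\ge-K+s\bar S-s(K+2sn)$. Using (5), (6) and $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we obtain
$$\log\det\frac{I+Q}2\ \ge\ \frac12\operatorname{tr}(Q-I)-\frac14\|Q-I\|_{\rm Fr}^2\ \ge\ \frac{sn}6-2K-3s^2n .$$
When $K\le sn/20$, the right side is at least $sn/20$. Markov's inequality gives
$$\Pr(K\le sn/20)\le e^{-sn/20}.\tag{7}$$

*Step 3: the weights are spread.* The vector field $X=\sum_v\lambda_v^2h_v$ has Jacobian matrix
$$DX=2\beta\sum_v\lambda_v^2h_vh_v^T-\frac\rho sG-\sum_v\lambda_v^2(H_v-H).$$
The divergence of $X\circ\Phi^{-1}$ integrates to zero on $\mathbb T^n$. This means $\mathbb E\operatorname{tr}(DX\,Q)=0$, that is,
$$\mathbb E\Bigl[\rho K+s\sum_v\lambda_v^2\operatorname{tr}\bigl(Q(H_v-H)\bigr)\Bigr]=2\,\mathbb E\sum_v\lambda_v\bigl(s\beta\lambda_vh_v^TQh_v\bigr)\le2 .$$
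For the last inequality, $J\succeq s\beta\lambda_vh_vh_v^T$ implies $s\beta\lambda_vh_v^TQh_v\le1$.

By (6), $\operatorname{tr}(Q(H_v-H))\ge S_v-\bar S-2(K+2sn)$. Moreover, since $\lambda_v$ increases with $S_v$,
$$\sum_v\lambda_v^2(S_v-\bar S)=\frac12\sum_{u,v}\lambda_u\lambda_v(\lambda_u-\lambda_v)(S_u-S_v)\ge0 .$$
Hence
$$\mathbb E\bigl[\rho\,\bigl((1-2s)K-4s^2n\bigr)\bigr]\le2 .$$
The factor multiplying $\rho$ is at least $sn/40$ when $K>sn/20$, and is always at least $-sn/50$. Since $\rho\le1$, (7) yields
$$\mathbb E\rho\le\frac{80}{sn}+2e^{-sn/20}\le\frac Cn .\tag{8}$$

*Step 4: counting the pieces.* Taylor's formula and $H_v\preceq I$ give
$$\sum_v\lambda_v(\theta)S_v(\Phi(\theta))\ge\bar S+s|\xi|^2-\tfrac12s^2|\xi|^2\ge\bar S .$$
Put $W_v=\kappa(S_v-nr)$. By (5), $\sum_v\lambda_v(2+W_v\circ\Phi)\ge1$. The Cauchy–Schwarz inequality then gives $\sum_v(2+W_v\circ\Phi)_+^2\ge1/\rho$. Taking expectations and using (8),
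$$\sum_{v\in V}\int(2+W_v)_+^2\,d\sigma\ \ge\ \frac1{\mathbb E\rho}\ \ge\ cn .$$
Each integral is a convex function of $v\in\mathcal D^n$, so it is at most its value at an extreme point $e(\omega)$. By translation invariance and Lemma 2.4, that value is at most $Cn^{-1/2}e^{-nR}$. Therefore $N\ge c\,n^{3/2}e^{nR}$. □

## 3 Extensions

We first widen the class of approximations and of norms covered by Theorem 2.2. We then show that joint linearization already saves pieces for $n=2$.

### 3.1 Arbitrary Convex Pieces and Elliptic Norms

Define
$$Y^-=\{(x,t):x\in\mathcal D^n,\ 0\le t\le rF(x)\},\qquad Y^+=\{(x,t)\in\mathbb C^n\times\mathbb R:t\le F(x)\}.$$

**Lemma 3.1.** *Any family of convex subsets of $Y^+$ that covers $Y^-$ has at least $N_n(\epsilon)$ members.*

*Proof.* Separate a nonempty member from the open convex cone $\{t>F(x)\}$. This gives $(a,b)\ne0$ such that $bt\le a\cdot x$ on the member and $bt\ge a\cdot x$ on the cone. The second condition forces $b>0$ and $v=a/b\in\mathcal D^n$. For $x\in\mathcal D^n$, the point $(x,rF(x))$ lies in some member, so $rF(x)\le v\cdot x$ for the corresponding $v$. By homogeneity these vectors form an $\epsilon$-linearization. □

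Suppose that $\mathcal D^n$ is covered by convex sets, each carrying an affine function between $rF$ and $F$. Applying the lemma to the hypographs of these functions shows that there are at least $N_n(\epsilon)$ sets. No continuity or convexity of the resulting approximation is needed.

A weighted elliptic norm has the form $\|A_jx_j\|_2$ with $A_j$ invertible. By a change of variables, Theorem 2.2 holds for sums of such norms, even if every term has its own shape and angle. If the arguments are affine functions of shared variables, the upper bound remains valid by substitution, but the lower bound may fail.

### 3.2 The Case of Two Norms

Take the product of two regular polygons and keep every other vertex, as on a checkerboard. Write $\varphi(t)=1-\cos t$.

**Proposition 3.2.** *Let $p_1,p_2\ge4$ be even and $\alpha_j=2\pi/p_j$. Suppose that*
$$\varphi(\alpha_1/2)\le\delta,\qquad\varphi(\alpha_2/2)\le\delta,\qquad\frac\delta{\varphi(\alpha_1)}+\frac\delta{\varphi(\alpha_2)}\ge1 .$$
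*Then $\{e(k_1\alpha_1,k_2\alpha_2):k_1+k_2\text{ odd}\}$ is an $\epsilon$-linearization with $p_1p_2/2$ pieces.*

*Proof.* Let $\theta$ be the angles of $x$. If a nearest node of the full grid is kept, the first two conditions suffice. Otherwise, by symmetry, we may assume $0\le\theta_j\le\alpha_j/2$ for $j=1,2$.

Choose $\lambda_1,\lambda_2\ge0$ with sum $1$ and $\lambda_j\le\delta/\varphi(\alpha_j)$. Average the pieces with angles $(\alpha_1,0)$ and $(0,\alpha_2)$, using these weights. It suffices to prove, for each $j$ and with the index dropped, that
$$\lambda\varphi(\alpha-\theta)+(1-\lambda)\varphi(\theta)\le\delta .$$
The left side is nondecreasing in $\lambda$, so we may take $\lambda=\delta/\varphi(\alpha)$. We have
$$\varphi(\alpha)-\varphi(\alpha-\theta)+\varphi(\theta)=4\sin\tfrac\theta2\,\sin\tfrac\alpha2\,\cos\tfrac{\alpha-\theta}2 .$$
The inequality therefore follows from $\sin\frac\theta2\sin\frac\alpha2\big/\cos\frac{\alpha-\theta}2\le\delta$. This ratio increases with $\theta$ and equals $\varphi(\alpha/2)$ at $\theta=\alpha/2$. □

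At the error of the regular octagon, $(p_1,p_2)=(8,14)$ gives 56 pieces instead of 64. At the error of the regular 16-gon, $(16,28)$ gives 224 instead of 256.

Call a linearization *regular* if it is the image under $e$ of a coset of a finite subgroup of the torus. For $n=1$ these are the regular polygons. For $n=2$ they include both products and checkerboards.

**Theorem 3.3.** *For $n=2$, the smallest regular $\epsilon$-linearization has $(\sqrt3/2+o(1))\,p(\epsilon)^2$ pieces as $\epsilon\to0$.*

*Proof.* For the upper bound, let $p_1$ be the least even integer with $p_1\ge p(\epsilon)$. Then $\varphi(\alpha_1)\le4\varphi(\alpha_1/2)\le4\delta$. Let $p_2$ be the least even integer with $\varphi(\alpha_2)\le4\delta/3$. For small $\epsilon$, Proposition 3.2 applies, and $p_2\sim\sqrt3\,p(\epsilon)$.

For the lower bound, lift a subgroup of order $N$ to a lattice of $\mathbb R^2$ and scale it by $1/\sqrt{2\delta}$. Its determinant is $2\pi^2/(\delta N)\sim4p(\epsilon)^2/N$. For each fixed $w\in(0,1)$, its covering radius for the quadratic form $Q_w(y)=wy_1^2+(1-w)y_2^2$ is at most $1+o(1)$.

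Suppose that the lower bound fails. Planar lattices with bounded covering radius and determinant bounded away from zero form a relatively compact family. A subsequence therefore converges to a lattice $\Lambda$ with $\det\Lambda>8/\sqrt3$ and with covering radius at most $1$ for every $Q_w$, $0<w<1$.

We use Selling's reduction [Conway and Sloane, 1992]. For a positive definite form, a planar lattice has generators with $e_1+e_2+e_3=0$ and pairwise nonpositive scalar products. For any such generators, each $e_i$ is a shortest vector of $e_i+2\Lambda$. Choose them for $Q_{1/2}$ and put $k_i(w)=-Q_w(e_j,e_l)$, where $\{i,j,l\}=\{1,2,3\}$. The $k_i$ are affine in $w$, and
$$Q_w(e_i)=k_j+k_l,\qquad k_1k_2+k_2k_3+k_3k_1=w(1-w)(\det\Lambda)^2 .\tag{9}$$

Let $[w_-,w_+]\ni1/2$ be the set of $w\in[0,1]$ where all $k_i\ge0$. For $w\ne0,1$ in this interval, $e_i/2$ is at squared distance $Q_w(e_i)/4$ from $\Lambda$, so $k_j+k_l\le4$. By continuity this holds on the whole interval. At each endpoint some $k_i$ vanishes; if the endpoint is $0$ or $1$, this follows from (9). Hence $k_1+k_2+k_3\le4$ at both endpoints, and so also at $w=1/2$. Now (9) gives
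$$\frac{(\det\Lambda)^2}4\le\frac{(k_1+k_2+k_3)^2}3\le\frac{16}3,$$
which contradicts $\det\Lambda>8/\sqrt3$. □

## 4 Application to Mixed-Integer Formulations

A *formulation* of $t\le F(x)$ with error $\epsilon$ is a system of convex constraints, with continuous and integer auxiliary variables, whose feasible set projects onto a set $Y$ with $Y^-\subset Y\subset Y^+$. The unit bounds on the $x_j$ can be replaced by any common bound by scaling.

### 4.1 Binary Variables

**Theorem 4.1.** *Let $n\ge2$, $0<\epsilon\le1$ and $k^*=nR/\log2+\frac32\log_2n$.*

1. *Every formulation whose integer variables are binary has at least $k^*-C$ of them, whatever its size.*
2. *There is a linear formulation with at most $k^*+\log_2\log n+C$ binary variables and $O(n^2\log(2/\epsilon))$ continuous variables and constraints.*

*Proof.* With $k$ binary variables, $Y$ is a union of $2^k$ convex sets. Point 1 follows from Lemma 3.1 and Theorem 2.2.

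For point 2, take the data of Proposition 2.5. Write $L=2^\ell$ and index the points $u_l$ by $l\in\{0,1\}^\ell$. Let $U_k$ be the linear map that multiplies coordinatewise by $e(-g_k)$. As in Ben-Tal and Nemirovski [2001] and Dong and Luo [2018], we use a sequence of rotations. Here, however, one binary variable rotates all $n$ vectors at once.

Introduce $z\in\{0,1\}^m$, $z'\in\{0,1\}^\ell$ and $y^1,\dots,y^m\in\mathbb R^{2n}$. With $y^0=x$, impose
$$\|y^k-y^{k-1}\|_\infty\le2z_k,\qquad\|y^k-U_ky^{k-1}\|_\infty\le2(1-z_k),\qquad k=1,\dots,m,\tag{10}$$
$$t\le e(u_l)\cdot y^m+2n\Bigl(\sum_{j:\,l_j=0}z'_j+\sum_{j:\,l_j=1}(1-z'_j)\Bigr),\qquad l\in\{0,1\}^\ell .\tag{11}$$
Constraints (10) force $y^k=U_k^{z_k}y^{k-1}$. Constraint (11) for $l=z'$ then reads
$$t\le e\Bigl(u_{z'}+\sum_kz_kg_k\Bigr)\cdot x,$$
so $Y\subset Y^+$. Conversely, if $(x,t)\in Y^-$, Proposition 2.5 provides $z,z'$ satisfying this inequality. The other constraints hold because every $y^k$ lies in $\mathcal D^n$ and $t\le n$.

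There are $m+\ell$ binary variables, $2nm$ auxiliary continuous variables and $8nm+L$ linear inequalities. Proposition 2.5 gives the bound on $m+\ell$. Together with Lemma 2.3, it also gives $m=O(n\log(2/\epsilon))$. □

Modeling each norm separately with error $\epsilon$ takes at least $n\log_2p(\epsilon)$ binary variables. By Lemma 2.3, formulation (10)–(11) saves more than $n$ of them once $n$ exceeds an absolute constant, for every $\epsilon\le1$.

### 4.2 General Integer Variables

An unbounded integer variable can select among infinitely many convex sets, so the preceding lower bound does not apply. Nevertheless, the cost per norm can drop only by an amount exponentially small in $1/\epsilon$, since $\kappa\sim1/(2\epsilon)$ as $\epsilon\to0$.

**Proposition 4.2.** *A formulation with $k$ general integer variables satisfies*
$$k\log2\ \ge\ n\Bigl(R-\frac1{2I_0(\kappa)}\Bigr).$$

*Proof.* We start with the parity argument of Lubin et al. [2022]. For each $\theta$, choose a feasible solution above $(e(\theta),nr)\in Y^-$, and classify $\theta$ by the parities of its integer variables. The closure $A$ of some class has $\sigma(A)\ge2^{-k}$. The midpoint of two solutions in one class is feasible, so
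$$\sum_j\Bigl|\cos\frac{\theta_j-\theta_j'}2\Bigr|\ge nr\qquad\text{for all }\theta,\theta'\in A.\tag{12}$$

Symmetrize $A$ in one coordinate, replacing each nonempty fiber by the closed arc of the same length centered at $0$. This preserves compactness and measure. It also preserves (12). Indeed, let $U,U'$ be nonempty compact subsets of the circle of lengths $2a,2b$. Then $U-U'$ has length at least $\min(2\pi,2a+2b)$ [Raikov, 1939]. So some point of $U$ and some point of $U'$ are at distance at least $\min(\pi,a+b)$, which is the largest distance between points of the two centered arcs.

After symmetrizing in every coordinate, $\theta\in A$ implies $\pm\tilde\theta\in A$, where $\tilde\theta_j=\min(|\theta_j|,\pi/2)$. By (12), $\sum_j(\cos\theta_j)_+\ge nr$ on $A$. Markov's inequality for the exponential gives
$$2^{-k}\le\sigma(A)\le e^{-\kappa nr}\bigl(I_0(\kappa)+\tfrac12\bigr)^n\le\exp\Bigl(-nR+\frac n{2I_0(\kappa)}\Bigr).\qquad\square$$

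## 5 Conclusion

Regular polygons are optimal for one norm, but their products are not optimal for a sum. For $n\ge2$ independent vectors and $\epsilon\le1$, the minimum number of pieces is $n^{3/2}e^{nR}$ up to a factor $O(\log n)$. A linear formulation of polynomial size nearly attains the corresponding number of binary variables.

On the theoretical side, the factor $\log n$ remains open, as does the optimality of the checkerboard among nonregular linearizations. On the practical side, our construction for general $n$ is probabilistic, its constants are not optimized, and we make no claim about solution times. Explicit constructions with strong linear relaxations would be the next step, and the checkerboard applied to pairs of terms is a first candidate for experiments.
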